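\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential Delays and PSPACE-Completeness\\ in the Consensual Formation of Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the convergence theorem for the hierarchical network formation game of Cisneros-Velarde and Bullo can be extended. In this game, $n$ identical agents earn $\gamma$ per outgoing edge, earn a reward for their level, and share a cost $c$ per subordinate. Better-response dynamics are known to converge when all increments of the reward exceed $\gamma+cn$. We consider consensual agents, with worst-case reward functions and initial networks. We first construct games with all increments above $\gamma+cn/7$ in which the dynamics converge with probability one, but every sequence of moves to an equilibrium has length $2^{\Omega(n)}$. We then show that deciding convergence, with probability one or with positive probability, is PSPACE-complete even when all increments exceed $\gamma+c(n/2-n^{\varepsilon})$, for any fixed $\varepsilon>0$. The constant $1/2$ cannot be raised: when all increments exceed $\gamma+cn/2$, every network is within $2n^2$ moves of an equilibrium.
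\end{abstract}

\section{Introduction}

Many organizations acquire their hierarchy without a designer, through individual decisions about whom to work for and whom to work with. Cisneros-Velarde and Bullo~\cite{CB} modeled this as a network formation game, in the tradition of~\cite{JW96,BG}. Their agents value their level in a directed network and pay for managing their subordinates. They showed that random pairwise better responses lead to an equilibrium in finite time, provided each promotion is rewarded highly enough. Their theorem gives no bound on this time and does not cover smaller rewards. In this paper we identify two obstructions to extending it when a new edge needs the consent of its receiver.

Earlier work on such dynamics can be classified by the question it asks. A first question is whether an equilibrium can be \emph{reached}. Jackson and Watts~\cite{JW02} observed that improving paths lead either to a pairwise stable network or to a closed cycle. Kawald and Lenzner~\cite{KL} gave network creation games on host graphs in which no improving path reaches a stable network.

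A second question is how \emph{long} convergence takes. In two-sided matching there is always a short path to stability~\cite{RV}, although random dynamics can take exponential time to find one~\cite{AGMRV}. A stronger type of lower bound says that all paths are exponentially long. Hoefer and Wagner~\cite{HW} proved such a bound for locally stable matchings.

A third question is whether convergence can be \emph{predicted}. Several problems about the long-run behavior of Nash dynamics are PSPACE-hard~\cite{FP,MS}. Hardness results for convergence are also known for matchings~\cite{HW} and hedonic games~\cite{BBW,ZB}.

Constructions of these kinds usually encode their gadgets in individual preferences or strategy sets. This is not possible in the game of~\cite{CB}, where all agents have the same utility function and anyone may propose an edge to anyone else. To the best of our knowledge, no superpolynomial lower bound or hardness result has been published for this game.

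\subsection{Contributions}

All our results concern consensual agents. Our first contribution is an exponential lower bound. After weakening the hypothesis of the convergence theorem by a constant factor, we construct a game and an initial network for which convergence still has probability one, but takes $2^{\Omega(n)}$ moves on every realization. No way of selecting the agents can shorten this delay.

Our second contribution is to show that both almost sure convergence and convergence with positive probability are PSPACE-complete to decide. The hardness persists up to a lower-order term from a threshold on the rewards above which convergence always holds.

We borrow three general ideas. The use of a small perpetual cycle to rule out unwanted equilibria follows the circling gadget of~\cite{HW}. The doubling recursion in the lower bound resembles the Chinese rings puzzle. The hardness proof starts from the satisfiability connectivity problem of~\cite{GKMP}, and encodes variables and clauses as is customary in reconfiguration problems~\cite{Ito}. Our work lies in realizing these mechanisms with only levels and shared management costs.

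\subsection{Notation and preliminary modeling}

A network $G$ on $N=\{1,\dots,n\}$, $n\ge3$, is a set of directed edges $ij$ with $i\ne j$. We write $G+ij$ and $G-ij$ for the addition and deletion of an edge. If $ij\in G$ and $ji\notin G$, then $ij$ is a \emph{single edge} and $i$ is a \emph{subordinate} of $j$. Agent $j$ \emph{reciprocates} this edge by adding $ji$. If both edges are present, they form an \emph{undirected edge} and the two agents are \emph{collaborators}. Let $S_i(G)$ be the set of subordinates of $i$, and for $w\in S_i(G)$ let
\[
P_i(G,w)=\{i\}\cup\{j\mid wj,\,ij,\,ji\in G\}.
\]

A \emph{component} is a strongly connected component. The \emph{level} $\ell_i(G)$ is the number of edges of a longest path in the condensation graph of $G$ that ends at the component of $i$. Levels depend only on which agents can reach which others. Two agents are \emph{comparable} if one of them can reach the other.

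\section{The model and the game}

We recall the model of~\cite{CB}, in the consensual case.

\subsection{Utility definition}

The parameters are $\gamma,c>0$ and a non-negative, strictly increasing \emph{reward function} $H$. The utility of agent $i$ is
\[
u_i(G)=\gamma\,|\{j\mid ij\in G\}|+H(\ell_i(G))-c\sum_{w\in S_i(G)}\frac1{|P_i(G,w)|}.
\]
We describe $H$ through its \emph{normalized increments}
\[
D_\ell=\frac{H(\ell)-H(\ell-1)-\gamma}{c},\qquad 1\le\ell\le n-1.
\]
Any positive numbers $D_\ell$, together with $H(0)=0$, define a reward function.

\subsection{Solution concept and network formation process}

\begin{definition}[Moves and equilibrium networks]
The deletion of $ij\in G$ is a \emph{move} if $u_i(G-ij)\ge u_i(G)$. The addition of $ij\notin G$ is a move if $u_i(G+ij)\ge u_i(G)$ and $j$ \emph{consents}, that is, $u_j(G+ij)\ge u_j(G)$. An \emph{equilibrium network} is a network with no moves.
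\end{definition}

\begin{definition}[Network formation process]
Start from a network $G_o$. At each step, draw an ordered pair $(i,j)$ of distinct agents, independently and from a fixed distribution with full support. If adding or deleting $ij$ is a move, perform it.\footnote{Read literally, the displayed update rule in~\cite[Definition~4.1]{CB} also switches an action when this is strictly harmful. We follow the reading given in the remark after that definition and used in the proofs there.} The process \emph{converges} if it arrives at an equilibrium network.
\end{definition}

A network is \emph{reachable} if some sequence of moves leads to it from $G_o$. The process is a finite Markov chain. It therefore converges with positive probability if and only if some equilibrium network is reachable. It converges with probability one if and only if every reachable network has a sequence of moves to an equilibrium network. Neither property depends on the distribution of the pairs.

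\section{Dynamic Analysis}

In our notation, \cite[Theorem~4.4]{CB} states convergence with probability one, from any initial network, when $D_\ell>n$ for all $\ell$.

\begin{problem}[Limits of the convergence theorem]
For smaller rewards, (i) does almost sure convergence come with a polynomial bound on the time, and (ii) can the hypothesis be replaced by a tractable necessary and sufficient condition?
\end{problem}

We now state the results. Their proofs are in the Appendix.

\begin{theorem}[Exponential delay on every realization]\label{th:exp}
Consider consensual agents, any $\gamma,c>0$, and integers $k\ge1$ and $n\ge2500k$. There exist a reward function with $D_\ell>n/6-20k$ for all $\ell$, and an initial network $G_o$ on $n$ agents, such that:
\begin{enumerate}
\item exactly one equilibrium network is reachable, and the process converges to it with probability one;
\item every sequence of moves from $G_o$ to this network has length at least $2^k$.
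\end{enumerate}
In particular, for $n\ge2500$ the delay can be at least $2^{\lfloor n/2500\rfloor}$ with $D_\ell>n/7$ for all $\ell$.
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{th:exp}]
The final hierarchy is known from the start, yet a planner who schedules all the meetings cannot reach it quickly. The delay has two causes. An agent may give up a level to share her workload with a subordinate, and this lowers everyone above her. Also, a new collaborator makes an old one less useful, so she may dismiss the old one and regain a level. The first effect carries information up the hierarchy and the second can carry it down. We combine them so that each block of five levels must see the levels below it expand twice in order to expand once.
\end{remark}

In the next theorem, an instance consists of $G_o$ and the rational numbers $H(0),\dots,H(n-1)$.

\begin{theorem}[Deciding convergence]\label{th:pspace}
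Consider consensual agents, and fix rational $\gamma,c>0$ and any $\varepsilon>0$. It is PSPACE-complete to decide whether the process converges
\begin{enumerate}
\item with positive probability;
\item with probability one.
\end{enumerate}
Both statements remain true if $D_\ell>n/2-n^\varepsilon$ for all $\ell$ and $D_\ell$ depends only on the parity of $\ell$.
\end{theorem}

The following short refinement of the convergence theorem of~\cite{CB} shows that the constant $1/2$ in Theorem~\ref{th:pspace} cannot be raised.

\begin{proposition}[Large increments]\label{prop:steep}
Consider consensual agents with $D_\ell>n/2$ for all $\ell$. From every network, some sequence of at most $2n(n-1)$ moves leads to an equilibrium network. Hence the process converges with probability one.
\end{proposition}

\begin{remark}[Analysis of results]
Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time test on $(H,G_o)$ characterizes convergence. This is so even for almost linear rewards, since the two increments in our reduction differ by $5c/2$ and are both close to $\gamma+cn/2$. In both constructions every move strictly benefits the agent who makes it, so nothing depends on an indifferent agent switching her action. An indifferent receiver consents, as in~\cite{CB}.
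\end{remark}

\section{Conclusion}

With consensual agents, the convergence theorem for the hierarchical network formation game holds down to normalized increments above $n/2$. Slightly below this value, deciding convergence is PSPACE-complete. A further constant factor below it, even almost sure convergence can require exponentially many moves.

These are worst-case results, with designed initial networks and reward functions. We do not know whether they hold from the empty network or for exactly linear rewards. We also leave open whether the constant $1/6$ in Theorem~\ref{th:exp} can be raised towards $1/2$, the limit set by Proposition~\ref{prop:steep}.

\appendix
\section{Basic properties of moves}

For a single edge $ji\in G$, put $p_w=|P_i(G,w)|$ and define the \emph{saving}
\begin{equation}\label{eq:saving}
\sigma_{ij}(G)=\frac1{p_j}+\sum_{w\in S_i(G):\ wj\in G}\frac1{p_w(p_w+1)}.
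\end{equation}
The sum has at most $n-2$ terms, so $0<\sigma_{ij}(G)\le n/2$.

\begin{lemma}\label{l:edge}
Let $ij\notin G$ and $h=H(\ell_i(G))-H(\ell_i(G+ij))$.
\begin{enumerate}
\item Adding $ij$ neither raises the level of $i$ nor lowers that of $j$. If it preserves the level of $i$, it lowers no level.
\item If $ji\notin G$, then $u_i(G+ij)-u_i(G)=\gamma-h$, and $j$ consents only if her level rises.
\item If $ji\in G$, then $u_i(G+ij)-u_i(G)=\gamma+c\,\sigma_{ij}(G)-h$, and $j$ consents.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the components do not change, the condensation graph gains at most one edge, which lies on no path ending at the component of $i$. The claims follow.

Otherwise, the components on paths from $j$ to $i$ fuse into one component $Q$. The other components with an edge into $Q$ keep their levels. They all lie below $i$ in $G$, and they include every component with an edge into the old component of $j$. So the level of $Q$ is between $\ell_j(G)$ and $\ell_i(G)$. If it equals $\ell_i(G)$, no member of $Q$ drops, and by induction on the old level no other agent drops.

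(ii) The management cost of $i$ is unchanged, while that of $j$ gains a positive term.

(iii) Agent $i$ loses the subordinate $j$, and $p_w$ grows by one exactly when $wj\in G$. This gives the formula. Agent $j$ keeps her subordinates, her sets $P_j$ can only grow, and her level does not fall.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steep}]
Reciprocating a single edge inside a component is a move and changes no level. Make such a move whenever one exists. When none exists, make any other move. We show that each of these other moves strictly increases the sum of the levels.

Suppose the move adds $ij$. Every increment of $H$ exceeds $\gamma+cn/2$, so by Lemma~\ref{l:edge} the level of $i$ is preserved and no level falls. The level of $j$ rises. This follows from her consent if $ji\notin G$, and otherwise she joins the component of $i$ from below.

Suppose the move deletes $ij$. By Lemma~\ref{l:edge} it must raise the level $\ell$ of $i$, so it must break her component. All edges of that component are undirected, so it breaks into two components $I\ni i$ and $J\ni j$, with an edge from $J$ to $I$. Any other component with an edge into $I$ has level below $\ell$. Thus $i$ rises only if $J$ has level at least $\ell$. As before, no level falls.

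The sum of the levels is at most $n(n-1)/2$, so there are at most that many deletions. Additions outnumber deletions by at most $n(n-1)$. The sequence therefore stops after at most $2n(n-1)$ moves.
\end{proof}

\section{Networks built from units}

A \emph{team} is a maximal set of agents connected by undirected edges. A network is a \emph{stack} if its components are its teams and any two agents are comparable. A stack has exactly one team $T_\ell$ at each of its levels $\ell$, and for $\ell\geq 1$ there is an edge from $T_{\ell-1}$ to $T_\ell$.

\begin{lemma}\label{l:stack}
The moves at a stack are exactly the following.
\begin{enumerate}
\item \emph{Closing:} an agent reciprocates a single edge inside her team.
\item \emph{Merge:} $i\in T_\ell$ reciprocates $ji$, where $j\in T_{\ell-1}$ and $\sigma_{ij}(G)\ge D_\ell$.
\item \emph{Jump:} $i\in T_\ell$ reciprocates $ji$, where $j\in T_{\ell'}$, $\ell'\le\ell-2$, and $\gamma+c\,\sigma_{ij}(G)\ge H(\ell)-H(\ell')$. This requires $\sigma_{ij}(G)>2\min_\ell D_\ell$.
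\item \emph{Split:} $i\in T_{\ell-1}$ deletes $ij$, where $ji\in G$ and there is no other path from $i$ to $j$, so that her team breaks into teams $I\ni i$ and $J\ni j$. Moreover, $\sigma_{ij}(G-ij)\le D_\ell$, and either $\ell=1$ or $J$ receives an edge from $T_{\ell-2}$.
\end{enumerate}
Closings and merges produce stacks. A split produces a stack if all agents remain comparable.
\end{lemma}

\begin{proof}
Suppose $i$ adds an edge to $j$. If $j$ is not below $i$, no level changes. Otherwise the teams from that of $j$ to that of $i$ fuse at the level of $j$. In neither case does $j$ rise, so she refuses unless $ji\in G$. Lemma~\ref{l:edge}(iii) now gives (i)--(iii).

A deletion is a move only if it raises the level of $i$. Deleting a single edge preserves the teams and the level of $i$. Deleting $ij$ when another path leads from $i$ to $j$ preserves all levels. In the remaining case, $i$ rises exactly when $J$ stays at level $\ell-1$, and she then has level $\ell$. Lemma~\ref{l:edge}(iii), applied to $G-ij$, gives (iv). Finally, after a closing, a merge or a split, the components are still the teams.
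\end{proof}

In particular, as long as the network is a stack, a cycle of undirected edges is \emph{permanent}: none of its edges can be deleted. Every edge produced by a closing lies on such a cycle.

\begin{definition}[Assembly]
An \emph{assembly} is a stack on $n=M+m$ agents, with $M\ge20m$, made of the following parts.
\begin{enumerate}
\item The \emph{base} is an undirected cycle of $M$ agents.
\item There are disjoint \emph{units}. Each has a \emph{head}, one or more \emph{ports}, and two private \emph{assistants} per port. Each assistant collaborates with her port and with the head. Thus a unit is a union of undirected $4$-cycles through its head.
\item Every base agent has a single edge to every port. Each port has a \emph{type} $(\beta,e)$, with $\beta\in\{0,1\}$ and an integer $0\le e\le m$. Its first assistant receives single edges from $\beta M$ base agents, and its second from $e$ base agents.
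\item Two units have at most one \emph{connection}. It is either a \emph{fixed edge}, which is a single edge between their heads, or a \emph{link}, which is a single or undirected edge between two of their ports. We write $U\to V$ if the network contains an edge from unit $U$ to unit $V$.
\item There is a unit $E$. Each unit $U\ne E$ has $U\to E$ and at least one further connection.
\item Three units $C_1,C_2,C_3$ form the \emph{clock}. One port of $C_2$ is linked to a port of $C_1$ and to a port of $C_3$, with $C_1\to C_2\to C_3$. The only other connections of $C_1$ and $C_2$ are those with $E$.
\item One more agent $z$ receives a single edge from a base agent and has a single edge to the head of $C_1$.
\end{enumerate}
\end{definition}

For the rest of this section, $G_o$ is an assembly and $D_\ell>M/8$ for all $\ell$. A network is \emph{regular} if it can be reached from $G_o$ through stacks only, itself included. Let $G^*$ be obtained from $G_o$ by making every connection undirected.

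\begin{lemma}\label{l:units}
At a regular network the following hold.
\begin{enumerate}
\item The base is $T_0$, $\{z\}=T_1$, and each unit lies inside a team. Merges, jumps and splits occur only on links. In particular, fixed edges are never deleted.
\item Consider a link between ports $i$ and $j$, with $ji$ present, and evaluate $\sigma_{ij}$ with $ij$ absent. Let $i$ have type $(\beta,e)$ and $q$ other undirected links, and put $r=1+\beta+q$. Let $t$ be the number of ports that are subordinates of $i$ and have an edge to $j$. Then
\begin{equation}\label{eq:port}
\sigma_{ij}\le 1+\frac t2+\frac{M-e}{r(r+1)}+\frac e{(r+1)(r+2)},
\end{equation}
with equality if $q=0$ or if no port is linked to both $i$ and $j$.
\item If the network is $G^*$, it is an equilibrium network.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on the moves. By Lemma~\ref{l:stack}, no two non-adjacent agents ever become adjacent. The undirected edges of the base and of the units are permanent. A single edge $ji$ that is not a link starts at a base agent, at $z$, or at a head. Such an agent $j$ has at most $m$ incoming edges, so $\sigma_{ij}\le1+m/2<M/8$. Hence $ji$ can be reciprocated only by a closing, and then it is permanent. The edges leaving the base or $z$ are never inside a team, so they stay single.

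(ii) Every base agent $w$ appears in the sum~\eqref{eq:saving}. We have $p_w=r+1$ for $e$ of them and $p_w=r$ for the others. The term $1/p_j$ is at most $1$, and each of the $t$ ports contributes at most $1/2$. These bounds are attained unless some port that collaborates with $i$ receives an edge from $j$ or from one of the $t$ ports. Both stated cases exclude this.

(iii) All units form one team without single edges, and every connection lies on an undirected cycle through $E$. So there is no move.
\end{proof}

We say that port $i$ \emph{wants} its link with $j$ \emph{at level $\ell$} if $\sigma_{ij}>D_\ell$. Equality will never occur. A merge requires that the port wants the link at its current level. A split requires that it does not want the link at the level to which it would rise. We attribute these moves to units, as in ``$U$ merges with $V$'' or ``$U$ splits from $V$''. Teams are listed from bottom to top, separated by bars.

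\begin{lemma}[The clock]\label{l:clock}
Suppose that the ports on the two clock links behave as follows. The port of $C_1$ always wants its link. The port of $C_2$ wants a link whenever $q=0$, but not at level $3$ when $q=1$. The port of $C_3$ wants its link at level $3$, but not at level $4$. Then, at a regular network:
\begin{enumerate}
\item no move deletes $C_1\to C_2$ or $C_2\to C_3$;
\item if $E$ has no edge to a clock unit and $C_3$ reaches all units outside the clock, there is exactly one move on the clock links, namely the next step of the cycle
\[
C_1|C_2|C_3\ \Rightarrow\ C_1C_2|C_3\ \Rightarrow\ C_1C_2C_3\ \Rightarrow\ C_1|C_2C_3\ \Rightarrow\ C_1|C_2|C_3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The only edge leaving $z$ goes to $C_1$, so $C_1$ is at level $2$.

(i) Unit $C_1$ never splits from $C_2$. Unit $C_2$ could split from $C_3$ only with $q=1$. Then $C_1\subseteq I$, so $J$ receives no edge from $T_1=\{z\}$, and Lemma~\ref{l:stack}(iv) excludes the split.

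(ii) In the first state $C_2$ merges, while $C_3$ is at level $4$ and does not. In the second, $C_3$ is at level $3$ and merges. In the third, $C_2$ has $q=1$ and splits from $C_1$, while $C_3$ would rise to level $3$ and stays. In the fourth, $C_2$ has $q=1$ and does not merge, while $C_3$ splits and rises to level $4$.
\end{proof}

\section{Proof of the exponential lower bound}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
\textbf{Part I: the construction.} Put
\[
L_s=5s+2,\qquad R_s=3s+1,\qquad \Lambda=5k+8 .
\]
The units are $C_1,\dots,C_5$, then $k$ \emph{modules} $(A_s,B_s,W_s,X_s,Y_s)$ for $s=1,\dots,k$, then $A_{k+1}$ and $E$. The word \emph{earlier} refers to this list. The connections are as follows.
\begin{itemize}
\item The clock ports of $C_1,C_2,C_3$ have types $(1,0),(0,5),(1,4)$.
\item There are links $C_3C_4$ and $C_4C_5$ on new ports. On the first, the ports of $C_3,C_4$ have types $(1,0),(1,5)$. On the second, the ports of $C_4,C_5$ have types $(1,0),(1,6)$.
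\item Module $s$ has the links $A_sB_s$, $B_sW_s$, $W_sX_s$, $X_sY_s$. They use one port per unit, with types
\[
\begin{array}{ccccc}
A_s&B_s&W_s&X_s&Y_s\\ \hline
(1,0)&(0,L_s+2)&(1,L_s+5-R_s)&(0,L_s+3)&(1,0).
\end{array}
\]
\item The fixed edges are $C_5\to A_1$, $B_s\to Y_s$, $W_s\to A_{s+1}$ and $X_s\to A_{s+1}$.
\item Every unit $U\ne E$ has a link with $E$ on new ports. These ports have type $(1,0)$, except that the port of $E$ linked to $A_{k+1}$ has type $(1,\Lambda)$.
\end{itemize}
In $G_o$ the links $W_s\to X_s$ and $U\to E$ are single, and all other links are undirected. There are $5k+7$ heads and $15k+19$ ports, so $m=50k+65$ and $M=n-m\ge20m$. Thus $G_o$ is an assembly.

Let $\lambda(3)=4$, $\lambda(4)=3$, and $\lambda(\ell)=\min\{\ell,\Lambda\}$ otherwise. Define
\[
D_\ell=1+\frac M6-\frac{2\lambda(\ell)+1}{24}.
\]
Then $D_\ell>M/8$ and $D_\ell\ge n/6-(210k+253)/24>n/6-20k$.

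No three ports are pairwise linked, so~\eqref{eq:port} is an equality with $t=0$. The saving is $1+M/2-e/3$ for $r=1$, is $1+M/6-e/12$ for $r=2$, and is at most $1+M/12$ for $r\ge3$. Hence
\begin{equation}\label{eq:rule1}
\text{a port wants a link at level $\ell$}\iff r=1,\ \text{ or }\ r=2\text{ and }\lambda(\ell)\ge e .
\end{equation}
For all our ports except the clock port of $C_3$, the condition $\lambda(\ell)\ge e$ is equivalent to $\ell\ge e$. Each port of type $(1,0)$ has one link and always wants it. The hypotheses of Lemma~\ref{l:clock} hold.

\medskip
\textbf{Part II: every reachable network is a stack.} We prove this by induction, together with two properties:
\begin{enumerate}[label=(\alph*)]
\item the edges $C_1\to\dots\to C_5$, $A_s\to B_s\to W_s$, $Y_s\to X_s$ and $U\to E$ are present, as are the fixed edges;
\item for each $s$, we have $X_s\to W_s$ or $X_s\to Y_s$.
\end{enumerate}
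Property (a) makes all units comparable, except possibly $W_s$ with $X_s$ or $Y_s$. The units $W_s$ and $X_s$ are linked. By (b), either $Y_s\to X_s\to W_s$ or $W_s\to X_s\to Y_s$. So it suffices to exclude jumps and to show that splits preserve (a) and (b).

A jump needs a saving above $M/4$, and so $r=1$. By (a) and (b), the edge being reciprocated is then $C_1\to C_2$, or $A_s\to B_s$, or $Y_s\to X_s$ with $X_s\to W_s$ present. In each case, every unit either reaches the start of this edge or is reached from its end. So no team lies strictly between its ends, and the move is not a jump.

The unit $X_s$ splits from $W_s$ or $Y_s$ only when $q=1$, and it then keeps its other edge. This preserves (b). For (a), Lemmas~\ref{l:units} and~\ref{l:clock} and the ports of type $(1,0)$ account for every edge except $B_s\to W_s$. Deleting that edge requires $q=1$, so $A_s\subseteq I$. Also $E$ is not in $J$, since $B_s\to E$. The team $J$ contains $W_s$ and avoids $A_s$ and $E$, so it contains no unit earlier than $A_s$. The team directly below $A_s$ is $\{z\}$ or consists of earlier units, and therefore has no edge to $J$. By Lemma~\ref{l:stack}(iv), this deletion is not a move.

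\medskip
\textbf{Part III: the moves of a module.} The \emph{first phase} lasts as long as $E$ has no edge to a unit other than $A_{k+1}$. We describe all networks of this phase, by induction on the moves. Each module will be in one of the six states below, and each single edge will join different teams, so there are no closings.

Let $d_s$ be the number of undirected links among the units earlier than $A_s$. Each of them reduces the number of teams by one, so $A_s$ has level $L_s-d_s$. Fix $s\le k$ and omit it from the names of the units and from $L,R$. Put $\delta=d_s+1$ if the link $AB$ is undirected, and $\delta=d_s$ otherwise. Then $B$ has level $L+1-\delta$.

By~\eqref{eq:rule1}, $W$ wants a link at level $\ell$ exactly when $q=0$ and $\ell\ge L+5-R$. Likewise, $X$ wants a link exactly when $q=0$ or $\ell\ge L+3$. Lemma~\ref{l:stack} then gives the following complete list of moves on the links $BW$, $WX$ and $XY$.
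\[
\begin{array}{ll|l|c|l|c}
\multicolumn{2}{c|}{\text{state}}&\text{move}&\ell&\text{condition}&\text{new state}\\ \hline
1&B|W|XY&W\text{ merges with }B&L+2-\delta&\delta\le R-3&2\\
 &      &X\text{ merges with }W&L+3-\delta&\delta=0&3\\ \hline
2&BW|XY &W\text{ splits from }B&L+2-\delta&\delta\ge R-2&1\\ \hline
3&B|WXY &X\text{ splits from }W&L+3-\delta&\delta\ge1&1\\
 &      &W\text{ splits from }X&L+3-\delta&\delta\ge R-1&4\\
 &      &X\text{ splits from }Y&L+3-\delta&\delta\ge1&5\\ \hline
4&B|XY|W&W\text{ merges with }X&L+3-\delta&\delta\le R-2&3\\ \hline
5&B|Y|XW&X\text{ merges with }Y&L+3-\delta&\delta=0&3\\
 &      &W\text{ splits from }X&L+4-\delta&\delta\ge R&6\\ \hline
6&B|Y|X|W&X\text{ merges with }Y&L+3-\delta&\text{always}&4\\
 &      &W\text{ merges with }X&L+4-\delta&\delta\le R-1&5
\end{array}
\]
Two merges are absent from the list. In state 2, $X$ does not merge with $W$, because $q=1$ and its level is below $L+3$. In state 3, $W$ does not merge with $B$, because $q=1$. In the three splits from state 3, the edge into $J$ required by Lemma~\ref{l:stack}(iv) is $B\to W$ or $B\to Y$.

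On the link $AB$, only $B$ moves. Its level is at most $L+1$, so it wants this link exactly when $q=0$. Hence $B$ can split from $A$ exactly in state 2, and can merge with $A$ exactly in the other states.

States $1,\dots,6$ have $1,2,2,1,1,0$ undirected links, not counting $AB$. Thus $0\le d_s\le R_s$ for all $s\le k+1$. In $G_o$, every module is in state 2 and $d_s=R_s$ for all $s$.

\medskip
\textbf{Part IV: the lower bound.} Before $E$ makes its first move, the clock always has a move, so the network is not an equilibrium. Until then the team directly below $E$ is $A_{k+1}$. The first move of $E$ is therefore a merge with $A_{k+1}$ at level $\Lambda$, which requires $d_{k+1}=0$.

Call a segment of first-phase moves an \emph{$s$-expansion} if it begins with $d_s=R_s$ and ends with $d_s=0$. Every sequence from $G_o$ to an equilibrium contains a $(k+1)$-expansion. We claim that every $(s+1)$-expansion contains two $s$-expansions with no move in common.

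At the beginning of an $(s+1)$-expansion, $d_s=R$ and $AB$ is undirected. At its end, $d_s=0$, $AB$ is single, and the module is in state 6. Consider the last time in the segment that $B$ splits from $A$. The module is then in state 2, and from then on $\delta=d_s$. By the table, a passage from state 2 to state 6 must use the move $1\Rightarrow3$, and later the move $5\Rightarrow6$. The first requires $d_s=0$ and the second requires $d_s=R$. So $d_s$ takes the values $R,0,R,0$ in this order, which proves the claim.

By induction there are $2^k$ disjoint $1$-expansions, each with at least one move. This proves (ii).

\medskip
\textbf{Part V: convergence.} We first claim that, from any network of the first phase, moves among the units earlier than $A_s$ can set $d_s$ to either of the values $0$ and $R_s$.

For $s=1$, run the clock until one of its links is undirected. Then $C_4$ and $C_5$ can split from $C_3$ and $C_4$, if these links are undirected. Running the clock to $C_1|C_2|C_3$ gives $d_1=0$. From there, let $C_5$ merge, let $C_4$ merge, and make two clock moves. This gives $d_1=4$.

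Suppose the claim holds for $s$. Without changing module $s$, we can obtain $\delta\ge R$, or $\delta\le1\le R-3$, and even $\delta=0$ if $AB$ is single. So we can make each of the moves $5\Rightarrow6\Rightarrow4\Rightarrow3\Rightarrow1\Rightarrow2$, and may assume that the module is in state 2.
\begin{itemize}
\item For $d_{s+1}=R_{s+1}$: go to state 1, make $AB$ undirected, return to state 2, and set $d_s=R$.
\item For $d_{s+1}=0$: make $AB$ single, follow $2\Rightarrow1\Rightarrow3\Rightarrow5\Rightarrow6$, and set $d_s=0$.
\end{itemize}
This proves the claim.

From any network of the first phase we can therefore set $d_{k+1}=0$ and let $E$ merge with $A_{k+1}$, if it has not done so. Then $E$ can merge with a unit of the next team below, which ends the first phase.

However the first phase ends, it creates an undirected link between two ports of type $(1,0)$, and this link never splits. From then on, (a) puts $A_{k+1}$ on a cycle through $E$, and so in the team of $E$. If the team directly below is not $\{z\}$, then $E$ can merge with one of its units. Once all units form one team, closings lead to $G^*$.

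Thus every reachable network has a sequence of moves to $G^*$, which is an equilibrium network by Lemma~\ref{l:units}(iii). This proves (i). For the last statement take $k=\lfloor n/2500\rfloor$ and note that $1/6-1/125>1/7$.
\end{proof}

\section{Proof of PSPACE-completeness}

We use the following result of Gopalan, Kolaitis, Maneva and Papadimitriou~\cite[Theorem~2.9 and Section~3.3]{GKMP}. Given a 3-CNF formula $\varphi$ and two satisfying assignments $a,b$, it is PSPACE-complete to decide whether $a$ and $b$ are \emph{connected}, that is, joined by a sequence of satisfying assignments in which consecutive ones differ in one variable. We may assume that no clause contains a variable and its negation. By repeating literals, we may assume that each clause has exactly three.

\begin{proof}[Proof of Theorem~\ref{th:pspace}]
A network takes polynomial space to store, and its moves can be listed in polynomial time. By Savitch's theorem, polynomial space suffices to test whether moves lead from one given network to another. Enumerating networks then decides both problems in polynomial space. For hardness, we build two assemblies from $(\varphi,a,b)$, one for each problem.

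\medskip
\textbf{Part I: the construction.} Every port has a type $(0,3d)$, where $d\in\{0,1,2,3\}$ is its \emph{offset}. The clock ports of $C_1,C_2,C_3$ have offsets $0,0,2$.

The \emph{machine} consists of a unit $O$ and the following \emph{groups} of units. Each variable has a group of two \emph{literal} units, one for each of its literals. Each clause has a group of three \emph{witness} units, each of which \emph{requires} the corresponding literal of the clause. Finally, a \emph{goal} group has three witnesses. One of them, $K$, requires nothing, and the other two require all literals that are true in $b$. The connections are as follows.
\begin{itemize}
\item For each group, take a new port in $O$ and one in each member, and link these ports pairwise. The ports of the members have offset $2$. The port of $O$ has offset $3$ for a group of literals and offset $1$ for a group of witnesses.
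\item Each witness has a fixed edge to each literal it requires.
\item Every other pair of machine units has a link on new ports of offset $2$.
\item Every machine unit and clock unit has a link with $E$ on new ports of offset $0$.
\end{itemize}
We also add \emph{gate} units, with one port each. In version (i), there is a gate $Z$ of offset $0$, a gate $Z'$ of offset $2$, and a fixed edge $Z\to Z'$. In version (ii), there is only a gate $Z$, of offset $3$. One new port of $K$, of offset $0$, is linked to every gate. Each gate has fixed edges to $E$ and to all machine units except $K$. The unit $C_3$ has fixed edges to all gates and machine units.

Call the gates, the machine units and $E$ the \emph{upper units}. Every two of them have a connection. Given a linear order $\prec$ on them, a group member $V$ is \emph{active} if $O\prec V$. Initially, the active units are the literals true in $a$, the clause witnesses that require these literals, and $K$. The initial order is
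\begin{multline*}
Z\prec Z'\prec\text{inactive witnesses}\prec\text{inactive literals}\prec O\\
\prec\text{active witnesses}\prec\text{active literals}\prec E,
\end{multline*}
with $Z'$ omitted in version (ii). This order agrees with the fixed edges. In $G_o$ all links are single, and those between upper units point upwards in this order.

The number $m$ of agents outside the base is polynomial in the size of $\varphi$. Take $n=\max\{21m,m^{\lceil1/\varepsilon\rceil}\}$ and $M=n-m$, and define
\[
D_\ell=\frac M2-\frac74\quad(\ell\text{ odd}),\qquad D_\ell=\frac M2+\frac34\quad(\ell\text{ even}).
\]
Then $D_\ell>M/8$ and $D_\ell>n/2-m\ge n/2-n^\varepsilon$.

In~\eqref{eq:port} we always have $t\le2$, and $t=0$ outside the links of the groups. The saving is $M/2+1-d+t/2$ if $q=0$, and at most $M/6+2$ otherwise. Hence
\begin{equation}\label{eq:rule2}
\text{a port wants a link at level $\ell$}\iff q=0\ \text{ and }\ d-\frac t2<\begin{cases}11/4,&\ell\text{ odd},\\ 1/4,&\ell\text{ even}.\end{cases}
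\end{equation}
The hypotheses of Lemma~\ref{l:clock} hold. There are no jumps, since all savings are at most $M/2+2$. The edges $C_1\to C_2\to C_3$, the edges into $E$ and the fixed edges are never deleted. Every two upper units stay adjacent. So all agents stay comparable, and every reachable network is a stack.

\medskip
\textbf{Part II: if $K$ becomes inactive, then $a$ and $b$ are connected.} Along any sequence of moves we maintain an order $\prec$ such that $U\prec V$ implies $U\to V$. It needs updating only when an edge $U\to V$ with $U\prec V$ is deleted. Then $U$ and $V$ are consecutive, since a unit between them would give another path. The edge $V\to U$ is present, so we \emph{exchange} $U$ and $V$ in the order. Units joined by a fixed edge are never exchanged. In particular, the literals required by an active witness are active.

\emph{Claim 1: every group of witnesses has an active member.} Suppose that an exchange deactivates the last active member $V$, so that $O$ splits from $V$. The other two members precede $O$ and $V$, and thus have edges to both. Neither receives an edge from $O$, since this would give another path from $O$ to $V$. The port of $O$ therefore has $q=0$, $t=2$ and $d=1$. By~\eqref{eq:rule2} it wants the link at every level, a contradiction.

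\emph{Claim 2: the two literals of a variable are never both active.} Suppose that an exchange activates a literal $V$ while the opposite literal $V'$ is active. So $V\prec O\prec V'$, and $V$ splits from $O$. Consider the last earlier move that made the link $VO$ undirected. We had $V\prec O$ at that time, so the move was made by $O$. It was not a closing, because the link would then be permanent. So it was a merge, and with $d=3$ this requires $t=1$.

Thus $V'\to O$ and $V'\to V$ were both present at that time. While $VO$ is undirected, each of these two edges gives a path that bypasses the other, so neither is deleted. At the time of the split we also have $V\to V'$, because $V\prec V'$. Then $V\to V'\to O$ is another path from $V$ to $O$, a contradiction.

Now consider the set of assignments that make all active literals true. By Claim 2 it is a non-empty subcube, and by Claim 1 all its elements satisfy $\varphi$. A move changes the set of active literals by at most one element, so consecutive subcubes are nested. The first subcube is $\{a\}$, so every assignment in any of them is connected to $a$. If $K$ is inactive, then another goal witness is active and the subcube is $\{b\}$.

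\medskip
\textbf{Part III: if $a$ and $b$ are connected, then $K$ can become the lowest machine unit.} Call a network \emph{separated} if each upper unit is a team by itself. The network $G_o$ is separated. As long as $E$ has no edge to a clock unit, the clock can move, and each clock move changes the parity of the levels of the upper teams.

Let $U\prec V$ be consecutive machine units of a separated network, joined by a link. We try to exchange them as follows. Run the clock until $V$ has odd level, let $V$ merge with $U$, make one clock move, and let $U$ split from $V$. The result is separated. The split raises $U$ to an even level, since $V$ receives an edge from the team directly below.

On a link of a group, $t$ counts the other units of that group, including $O$, that precede the pair. By~\eqref{eq:rule2}, the procedure fails only in two cases: $V=O$ with $d=3$ and $t=0$, or $U=O$ with $d=1$ and $t=2$. These are exactly the exchanges excluded by Claims 1 and 2. By moving a unit next to $O$ and then past it, we can therefore:
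\begin{itemize}
\item activate a witness whose required literals are active;
\item deactivate a witness if another one in its group is active;
\item activate a literal whose opposite is inactive;
\item deactivate a literal that no active witness requires.
\end{itemize}

Follow a path of satisfying assignments from $a$ to $b$. At each step, every clause has a literal that is true both before and after the step. Activate a witness of such a literal in every clause. Then deactivate all witnesses that require the outgoing literal, deactivate that literal, and activate its opposite. On arriving at $b$, activate a second goal witness and deactivate $K$. Since $K$ has no fixed edges within the machine, it can be moved below all other machine units. Call the resulting separated network $G_K$.

\medskip
\textbf{Part IV: convergence with positive probability.} Consider version (i), and suppose that $a$ and $b$ are connected. From $G_K$, exchange $Z'$ and $K$ by the procedure of Part III, which their offsets allow. Let $K$ merge with $Z$. Then let $Z'$ merge with $K$, after a clock move if its level is even. Now every team between $z$ and $E$ contains a unit linked to $E$. Successive merges by $E$, followed by closings, lead to the equilibrium network $G^*$.

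Suppose instead that $a$ and $b$ are not connected. By Part II, $Z\prec Z'\prec O\prec K$ at all times. We claim that $Z$ is always a team by itself. The first move violating this would be a merge of $K$ with $Z$. At that moment the team of $K$ is directly above $Z$, and $Z\to Z'\to K$ puts $Z'$ in the team of $K$. The merge requires $q=0$, so the link $Z'K$ is single. Hence some fixed edge at $Z'$ has been closed.

When a fixed edge at $Z'$ was first closed, $Z'$ was attached to the rest of its team only by the link $Z'K$. That closing placed this link on an undirected cycle and made it permanent. This contradiction proves the claim.

Since $C_3\to Z\to E$, the claim shows that $E$ never has an edge to a clock unit. So the clock always has a move. In version (i), therefore, an equilibrium network is reachable if and only if $a$ and $b$ are connected.

\medskip
\textbf{Part V: convergence with probability one.} Consider version (ii), and suppose that $a$ and $b$ are connected. The port of $Z$ has $d=3$ and $t=0$, so it never wants its link. From $G_K$, let $K$ merge with $Z$, and let $Z$ split from $K$. This split raises $Z$ because $C_3\to K$. The only link of $Z$ is now the single edge $K\to Z$, on which $Z$ never merges. So $Z$ remains a team by itself forever, and as in Part IV the clock never stops. The process thus fails to converge with positive probability.

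Suppose instead that $a$ and $b$ are not connected. Then $Z\prec O\prec K$, and so $Z\to K$, at all times. Take any reachable network. The team of $E$ is the top team. Let $T$ be the team directly below it. If $T$ contains a unit linked to $E$, then $E$ can merge with that unit. If $T$ consists of $Z$ alone, then $K$ is in the top team and can merge with $Z$. Repeating these merges gives $T=\{z\}$, and closings then lead to $G^*$.

In version (ii), therefore, the process converges with probability one if and only if $a$ and $b$ are not connected. Since PSPACE is closed under complement, both problems are PSPACE-hard.
\end{proof}

\end{document}
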